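\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\<{\langle}
\def\>{\rangle}
\def\N{\mathcal N}
\def\x{\mathbf x}
\def\m{\mathbf m}
\def\eps{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[]{Regression on an extreme of an overlapping sample:\\ identifiability and a critical tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be an order statistic of one sample and let $Y$ be the minimum of another. We assume that the samples overlap, that neither contains the other, and that $Z$ can be smaller than $Y$. We ask whether $\E(Z|Y)$ determines an absolutely continuous parent distribution with interval support.

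For each such scheme we find an explicit number $\gamma^*$ such that every parent with upper tail index below $\gamma^*$ is determined. So is every parent in a max-domain of attraction with index below $1$. Above $\gamma^*$ we construct pairs of parents with different upper tails whose regressions agree near the upper endpoint. Under explicit conditions on the scheme the regressions agree on the whole support. In particular, two smooth densities on $(0,1)$, bounded away from zero and infinity, can have the same regression. When $Z$ is also a minimum, all parents are determined if and only if its sample is not larger than that of $Y$. This covers moving minima and moving maxima for all overlapping windows.

\bigskip
\noindent MSC 2020 \textit{Subject Classifications}: Primary: 62E10; secondary: 62G30, 60E05
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Regressions of order statistics (os's) have been a source of characterizations since Ferguson (1967). For two os's from one sample the distributions with linear regression were found in Dembi\'nska and Weso\l owski (1998), and uniqueness for non-linear regressions is discussed in Bieniek and Maci\k{a}g (2018). Samples with common elements arise e.g. for moving os's, see David and Rogers (1983). Most of the known characterizations of this kind require one sample to contain the other, see Ahsanullah and Nevzorov (2000), Weso\l owski and Gupta (2001) or Do\l egowski and Weso\l owski (2015).

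Let $X_1,X_2,\ldots$ be independent with common distribution function $F$, tail $S=1-F$, density $f$ and quantile function $Q$. We write $X_{i:m}$ for the $i$th os of $X_1,\ldots,X_m$ and $X_{j:n}^{(r)}$ for the $j$th os of $X_{r+1},\ldots,X_{r+n}$. L\'opez-Bl\'azquez, Su and Weso\l owski (2019) (LSW in the sequel) found the joint distribution of these two variables and asked whether the function
$$
h(y)=\E\bigl(X_{i:m}\,|\,X_{j:n}^{(r)}=y\bigr)
$$
determines $F$. They gave positive answers for several nested schemes. Among non-nested schemes they considered only $r=1$, $m=n=2$.

We study this question for conditioning on an extreme. It is enough to take $j=1$, since $j=n$ follows by changing the signs of the observations. Let $c=m-r$ be the size of the overlap. Throughout the paper
\begin{equation}\label{scheme}
j=1,\qquad 1\le c<n,\qquad 1\le i\le r .
\end{equation}
Thus neither sample contains the other. The last condition excludes only the schemes in which $X_{i:m}\ge X_{1:n}^{(r)}$ almost surely. We do not require $m\le n$. We put
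$$
d=r-i+1,\quad k=c+d,\quad \theta=1-\tfrac cn,\quad \mu=\tfrac kc,\quad \beta=\tfrac d{n-c},\quad \chi=\tfrac{\theta k}{d}=1+\tfrac{c(n-k)}{nd},
$$
and note that $(\mu-1)/\theta=\mu-1+\beta$.

By a \emph{parent} we mean an absolutely continuous $F$, strictly increasing on its support $(a,b)=\{0<F<1\}$, for which $\E|X_{i:m}|<\infty$. The last condition says that $F^i$ is integrable near $a$ and $S^k$ near $b$. A parent is \emph{identified} if no other parent with the same support has the same $h$. Nothing is assumed about the tails of the competing parent beyond this integrability. We write $U\asymp V$ when $U/V$ is bounded away from zero and infinity.

The answer depends on the \emph{tail index}
$$
\gamma(F)=\limsup_{u\to0+}\frac{\log\bigl(Q(1-u/2)-Q(1-u)\bigr)}{\log(1/u)} .
$$
If $f\asymp S^{1+\gamma}$ then $\gamma(F)=\gamma$; the uniform law has index $-1$ and the exponential law has index $0$. If $\E|X_1|^p<\infty$ then $\gamma(F)\le1/p$. Let
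\begin{equation}\label{T}
T(s)=\log\frac{\mu E(s)+e^{\beta s}(1+e^s)}{\mu E(s)-1-e^s},\qquad E(s)=\int_0^se^{s+(\beta-1)x}\dd x,
\end{equation}
for those $s>0$ for which the denominator is positive. The \emph{critical index} of the scheme is
\begin{equation}\label{crit}
\gamma^*=k-cR^*,\qquad\mbox{where}\quad R^*=\sup_s\frac{s}{T(s)} .
\end{equation}
Since $T(s)/s\to\min\{1,\beta\}$ as $s\to\infty$, we have $\max\{1,1/\beta\}\le R^*<\infty$. In particular, $\gamma^*\le d$.

In Section \ref{prelim} we represent $h$ and explain the origin of $R^*$. In Section \ref{pos} we prove, for all schemes \eqref{scheme}, that $F$ is identified if $\gamma(F)<\gamma^*$, or if $F$ belongs to a max-domain of attraction with index less than $d$. In both cases the values of $h$ near $b$ already determine $F$ near $b$.

In Section \ref{neg} we show that for this local statement the number $\gamma^*$ is sharp in every scheme \eqref{scheme}. It is also sharp for identification from the whole function $h$, provided that
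\begin{equation}\label{cond}
i\ge2\qquad\mbox{and}\qquad \chi<\max_{0\le x\le1}\frac{1+x}{1+x^{c+1}} .
\end{equation}
The second inequality holds whenever $\chi<6/5$, e.g. if $k\ge n$ or $d\ge5c$. Uniqueness was known to fail when a linear regression is preserved by a change of scale, as in Weso\l owski and Gupta (2001). Our examples are of another kind: some of them are supported on $(0,1)$. Section \ref{minmin} treats $i=1$. There all parents are identified if $m\le n$, while for $m>n$ the index $\gamma^*$ is again sharp.

The main step is to linearize exactly, by means of a mean of Stolarsky (1975), the leading part of the equation which links two parents with the same regression. This gives a planar linear system with two monotone controls. We estimate its solutions by the method of the extremal trajectory, known from the theory of switched systems, see Boscain (2002) or Holcman and Margaliot (2003). For the standard facts on differential equations we refer to Perko (2001).

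\section{Regression function and the critical index}\label{prelim}

\subsection{Representation of the regression}
Let $G(v)=\sum_{t=d}^r\binom rtv^t(1-v)^{r-t}$ and $\Pi(u,v)=\sum_{l=0}^cu^{-l}\Pi_l(v)$, where
\begin{equation}\label{Pil}
\Pi_l(v)=\bigl(1-\tfrac ln\bigr)\binom cl\sum_{t=k}^m(-1)^{t-k}\binom{t-1}{k-1}\binom r{t-l}v^t .
\end{equation}

\begin{lemma}\label{rep}
For every parent and $y\in(a,b)$,
\begin{equation}\label{h}
h(y)=y-\int_a^y\bigl(1-G(S(x))\bigr)\dd x+\Psi(y),\qquad \Psi(y)=\int_y^b\Pi(S(y),S(x))\dd x .
\end{equation}
Moreover, $0\le\Pi(u,v)\le G(v)$ and $\partial_u\Pi(u,v)<0$ for $0<v<u\le1$.
\end{lemma}

\begin{proof}
We have $X_{i:m}>x$ exactly when at least $k$ of $X_1,\ldots,X_m$ exceed $x$. Condition on $X_{1:n}^{(r)}=y$ and put $u=S(y)$, $v=S(x)$. For $x<y$ all common observations exceed $x$, so this event has probability $G(v)$.

For $x>y$ the number of common observations above $x$ is binomial with success probability $s=v/u$. There are $c$ trials with probability $\theta$, and $c-1$ trials otherwise. So $l$ given common observations and $t-l$ given ones among $X_1,\ldots,X_r$ all exceed $x$ with probability $(1-l/n)u^{-l}v^t$. By inclusion and exclusion the event has probability $\Pi(u,v)$, which is clearly at most $G(v)$. Its derivative in $s$, for fixed $v$, is at least $\theta cs^{c-1}\binom rdv^d(1-v)^{r-d}>0$. Integration over $x$ gives \eqref{h}.
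\end{proof}

Differentiating \eqref{h} we get, almost everywhere,
\begin{equation}\label{hprime}
h'(y)=G(S(y))-\Pi(S(y),S(y))+S'(y)\int_y^b\partial_u\Pi(S(y),S(x))\dd x .
\end{equation}
We will also use the decomposition
\begin{equation}\label{lead}
G(v)-\Pi(u,v)=\binom rd\bigl(v^d-\theta u^{-c}v^k\bigr)+\mathcal R(u,v).
\end{equation}
By \eqref{Pil}, $\mathcal R$ is a linear combination of monomials $u^{-l}v^t$ with $0\le l\le c$ and $t-l>d$, where $t\ge k$ unless $l=0$.

\subsection{A planar linear system}
For non-decreasing, locally absolutely continuous $\xi$ and $\tau$ consider
\begin{equation}\label{lin}
\x'=(\xi'A+\tau'B)\x,\qquad A=\begin{pmatrix}\beta&0\\-\mu&1\end{pmatrix},\quad B=\begin{pmatrix}-1&1\\0&0\end{pmatrix}.
\end{equation}
Direct computation gives
\begin{equation}\label{det}
\det\bigl(\mathrm{Id}+e^{sA}e^{tB}\bigr)=e^{-t}\bigl(\mu E(s)+e^{\beta s}(1+e^s)\bigr)-\bigl(\mu E(s)-1-e^s\bigr).
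\end{equation}
This vanishes exactly for $t=T(s)$ and is negative for $t>T(s)$.

\begin{lemma}\label{growth}
For each $R>R^*$ there exist $\eta\in(1,R)$ and $C$ such that, for all $\xi$ and $\tau$, every solution of \eqref{lin} satisfies
$$
|\x(y_1)|^\eta\le C\,|\x(y_2)|^\eta\exp\bigl\{R(\tau(y_2)-\tau(y_1))-(\xi(y_2)-\xi(y_1))\bigr\},\qquad y_1<y_2 .
$$
\end{lemma}

\begin{proof}
For a non-zero solution $\x=(x_1,x_2)$ and $z=x_1/x_2$ we have
$$
z'=g(z)\xi'+(1-z)\tau',\qquad (\log|x_2|)'=(1-\mu z)\xi',\qquad g(z):=z(\mu z+\beta-1).
$$
Let $\eta_0=\max\{1,1/\beta\}$, and let $z_*\in[0,1/\mu)$ be the larger zero of $g$. For $\eta\in(\eta_0,R)$ the quadratic polynomial
$$
H(z)=(1-\eta+\eta\mu z)(1-z)+Rg(z)
$$
has positive leading coefficient, is negative at the zeros of $g$, and is positive at $1$. So its roots satisfy $z_-<0\le z_*<z_+<1$, and $g>0$ outside $(z_-,z_+)$.

We first choose $\eta$. Start at $(z_-,1)$ and follow the flow of $B$ up to $(z_+,1)$, which takes a time $t$. Then follow the flow of $A$ until $z$, after passing through infinity, returns to $z_-$. This takes the time $s=\int_{\R\setminus[z_-,z_+]}\mathrm dz/g(z)$. The resulting path $\Gamma$ ends at $-\Lambda(z_-,1)$, where $\Lambda=z_+e^{\beta s}/|z_-|$.

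If $\eta\uparrow R$, then $z_-\to-\infty$ and $z_+$ stays away from $z_*$, so $\Lambda\to0$. If $\eta\downarrow\eta_0$, then $z_-$ stays bounded. Also $z_+\to z_*$, because the limiting polynomial $\eta_0\mu(z-z_*)(1-z)+Rg(z)$ is positive on $(z_*,1)$. Hence
$$
\log(\mu z_+e^{\beta s})\ge\int_{z_+}^{1/\mu}\Bigl(\frac\beta{g(z)}-\frac1z\Bigr)\dd z=\int_{z_+}^{1/\mu}\frac{1-\mu z}{g(z)}\dd z\to\infty ,
$$
and $\Lambda\to\infty$. We fix $\eta$ for which $\Lambda=1$. Then $t=T(s)$ by \eqref{det}, and therefore $s-Rt<0$.

Put $\Phi(z)=-R/(1-z)$ on $[z_-,z_+]$ and $\Phi(z)=(1-\eta+\eta\mu z)/g(z)$ elsewhere. This function is continuous and equals $\eta/z+O(z^{-2})$ at infinity. So in polar coordinates, with $z=\tan\vartheta$,
$$
\Omega:=\eta\dd\log|x_2|+\Phi(z)\dd z=\eta\dd\log|\x|+K(\vartheta)\dd\vartheta ,
$$
where $K$ is continuous and $\pi$-periodic. Along a solution of \eqref{lin},
$$
\Omega-\mathrm d\xi+R\dd\tau=\begin{cases}-H(z)\dd\xi/(1-z),&z\in[z_-,z_+],\\ H(z)\dd\tau/g(z),&\mbox{otherwise},\end{cases}
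$$
with the limiting value at $x_2=0$. The right-hand side is non-negative and vanishes on $\Gamma$. Integration over $\Gamma$ gives $\int_0^\pi K=s-Rt<0$.

Finally, $\vartheta'\ge0$ whenever $z_+<z<1$, so along a solution $\vartheta$ never falls by more than $\pi$. Thus $\int_{\vartheta(y_1)}^{\vartheta(y_2)}K$ is bounded above by a constant. It remains to integrate $\Omega\ge\mathrm d\xi-R\dd\tau$ over $[y_1,y_2]$.
\end{proof}

\section{Parents which are identified}\label{pos}

\subsection{Comparison of two parents}
Let $F_1$ and $F_2$ be parents with the same support. For $\iota=1,2$ put
$$
I_\iota(y)=\int_y^bS_\iota^d(x)\dd x,\qquad J_\iota(y)=\int_y^bS_\iota^k(x)\dd x,\qquad M_\iota=S_\iota^{-c}J_\iota\le I_\iota .
$$
We write $\Delta I=I_1-I_2$, $\Delta S^t=S_1^t-S_2^t$ and so on. Let $\hat S=\max\{S_1,S_2\}$ and $\N(y)=\sup_{x\ge y}|\Delta I(x)|$. For $t\ge d$ the function
\begin{equation}\label{omega}
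\omega_t:=\frac{\Delta S^t}{\Delta S^d}=\frac td\int_0^1\bigl(sS_1^d+(1-s)S_2^d\bigr)^{t/d-1}\dd s
\end{equation}
is non-increasing, and $\hat S^{t-d}\le\omega_t\le\frac td\hat S^{t-d}$.

\begin{lemma}\label{comp}
Suppose that $h_1-h_2$ is constant on $(y_0,b)$.
\begin{enumerate}
\item[(i)] If $F_1=F_2$ near $b$, then $F_1=F_2$ on $(y_0,b)$.
\item[(ii)] If $I_1$ is finite, then near $b$
\begin{equation}\label{est}
I_1\asymp I_2,\qquad |\Delta J|\le C\hat S^c\N,\qquad |\Delta I-\theta\Delta M|\le C\hat S\N .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F_1=F_2$ on $[y_1,b)$, where $y_0<y_1<b$. By \eqref{h}, $\Delta\Psi(y)=\int_y^{y_1}(G(S_1)-G(S_2))$ for $y_0<y<y_1$. Since $\partial_u\Pi<0$, this gives $|\Delta S(y)|\le C\int_y^{y_1}|\Delta S|$ for $y$ close to $y_1$. By Gronwall's lemma the equality $F_1=F_2$ extends to the left of $y_1$.

(ii) By Lem. \ref{rep}, $h_\iota$ is bounded near $b$ if and only if $I_\iota$ is finite. So $I_2$ is finite, and
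$$
h_\iota(b-)-h_\iota(y)=\int_y^b\bigl[G(S_\iota(x))-\Pi(S_\iota(y),S_\iota(x))\bigr]\dd x
$$
does not depend on $\iota$. By \eqref{lead} this equals $\binom rd(I_\iota-\theta M_\iota)+O(S_\iota I_\iota)$. As $\theta<1$, we get $I_1\asymp I_2$.

The second mean value theorem and \eqref{omega} give $|\int_y^b\Delta S^t|\le C\hat S^{t-d}(y)\N(y)$ for $t\ge d$. For $t=k$ this is the bound on $\Delta J$.

Suppose, say, that $S_1(y)\ge S_2(y)$. The difference of the contributions of a monomial $u^{-l}v^t$ of $\mathcal R$ is
$$
S_1^{-l}\int_y^b\Delta S^t-\bigl(S_2^{-l}-S_1^{-l}\bigr)\int_y^bS_2^t .
$$
The first term is $O(\hat S\N)$. The second vanishes for $l=0$. For $l\ge1$ its modulus is at most
$$
S_2^{t-l-d}\bigl(S_2^{-c}-S_1^{-c}\bigr)J_2=S_2^{t-l-d}\bigl(S_1^{-c}\Delta J-\Delta M\bigr).
$$
Hence $|\Delta I-\theta\Delta M|\le C\hat S(\N+|\Delta M|)$. Near $b$ this implies $|\Delta M|\le C\N$, and \eqref{est} follows.
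\end{proof}

\subsection{Tail index below the critical one}

\begin{theorem}\label{main}
Assume \eqref{scheme}. Let $F_1$ and $F_2$ be parents with the same support and let $\gamma(F_1)<\gamma^*$. If $h_1=h_2$ on $(y_0,b)$, where $a\le y_0<b$, then $F_1=F_2$ on $(y_0,b)$. In particular, $F_1$ is identified.
\end{theorem}

\begin{proof}
Fix $\gamma\in(\gamma(F_1),\gamma^*)$ and $R$ with $R^*<R<1+(d-\gamma)/c$. Splitting the integral $I_1$ at the points where $S_1$ is successively halved, we obtain
\begin{equation}\label{light}
I_1\le CS_1^{d-\gamma}\qquad\mbox{near }b .
\end{equation}
By Lem. \ref{comp} it suffices to prove that $\N(y)=0$ for some $y<b$. Assume the contrary.

\emph{Linearization.} Consider the Stolarsky mean
$$
L(x_1,x_2)=\Bigl(\int_0^1\bigl(sx_1+(1-s)x_2\bigr)^{-1/\mu}\dd s\Bigr)^{-\mu}=\Bigl(\frac dk\cdot\frac{x_1-x_2}{x_1^{d/k}-x_2^{d/k}}\Bigr)^{\mu}.
$$
It is homogeneous of degree one, increasing in each variable, and not smaller than $(d/k)^\mu\max\{x_1,x_2\}$. By the reverse Minkowski inequality it is concave. Therefore $\<\nabla L(\x),\mathbf y\>\ge L(\mathbf y)$ for all $\x,\mathbf y\in(0,\infty)^2$.

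Put $\mathbf S=(S_1^k,S_2^k)$ and $\mathbf J=(J_1,J_2)$, so that $\mathbf J'=-\mathbf S$. Define non-decreasing functions $\tau$ and $\xi$ by
$$
e^{-\tau}=L(\mathbf S)^{1/\mu}=\tfrac dk\,\omega_k\asymp\hat S^c,\qquad \xi'=\frac{L(\mathbf S)}{\<\nabla L(\mathbf S),\mathbf J\>} .
$$
Using concavity twice we get
$$
\xi'\le\frac{L(\mathbf S)}{L(\mathbf J)}\le\frac{\<\nabla L(\mathbf J),\mathbf S\>}{L(\mathbf J)}=-\bigl(\log L(\mathbf J)\bigr)' .
$$
Consequently, near $b$,
\begin{equation}\label{xi}
e^{\xi}\le C/\max\{J_1,J_2\}.
\end{equation}
Logarithmic differentiation of the second formula for $L$ gives
$$
\Delta S^k=\mu\xi'\bigl(\Delta J-e^{-\tau}\Delta M\bigr),\qquad\mbox{whence}\qquad \Delta S^d=(\mu-1)\xi'\bigl(e^\tau\Delta J-\Delta M\bigr).
$$
(At points where $S_1=S_2$ both sides vanish.) Let $\mathbf V=(V_1,V_2)=(e^\tau\Delta J-\Delta I/\theta,\ e^\tau\Delta J)$. By \eqref{est} we have $|\Delta I|\le2|\mathbf V|\le C\N$ and $e^\tau\Delta J-\Delta M=V_1+O(\hat S\N)$. Thus
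$$
V_1'=(\beta-1)\xi'V_1+\tau'V_2+O(\hat S\N\xi'),\qquad V_2'=-\mu\xi'V_1+\tau'V_2+O(\hat S\N\xi').
$$
Without the error terms these equations say that $e^{\xi-\tau}\mathbf V$ solves \eqref{lin}.

\emph{A lower bound for $\N$.} Take $\eta$ from Lem. \ref{growth} and put $\Sigma=(R/\eta-1)\tau+(1-1/\eta)\xi$. That lemma and variation of constants give, for $y<z$ near $b$,
$$
e^{\Sigma(y)}|\mathbf V(y)|\le Ce^{\Sigma(z)}|\mathbf V(z)|+C\int_y^ze^{\Sigma}\hat S\N\dd\xi .
$$
Since $\Sigma$ is non-decreasing, the same inequality, with another $C$, holds with $\N$ in place of $|\mathbf V|$. Given $\eps>0$, fix $y$ so close to $b$ that $C\hat S(y)\le\eps$. As $\N(y)>0$, Gronwall's lemma yields
\begin{equation}\label{lower}
1\le C_\eps\,\N(z)\,e^{\Sigma(z)+\eps\xi(z)},\qquad y<z<b .
\end{equation}

\emph{The contradiction.} Since $\Delta I(b-)=0$, there are points $z$ arbitrarily close to $b$ with $|\Delta I(z)|=\N(z)$. If $\Delta I(z)>0$, then $(\Delta I)'(z)\le0$, that is, $S_1(z)=\hat S(z)$. Also $M_1(z)\ge\Delta M(z)\ge\N(z)/2$ by \eqref{est}, so $J_1(z)\ge\hat S^c(z)\N(z)/2$. If $\Delta I(z)<0$, the same holds for $J_2$. In both cases \eqref{xi} gives $e^{\xi}\le Ce^\tau/\N$ at $z$, and \eqref{lower} becomes
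$$
1\le C_\eps\,\N(z)^{1/\eta-\eps}\exp\Bigl\{\Bigl(\frac{R-1}\eta+\eps\Bigr)\tau(z)\Bigr\}.
$$
On the other hand, $\N\le CI_1\le Ce^{-(d-\gamma)\tau/c}$ by \eqref{est} and \eqref{light}. Since $(d-\gamma)/c>R-1$ and $\tau(z)\to\infty$, this is impossible for small $\eps$.
\end{proof}

\subsection{Parents from a max-domain of attraction}
For regular tails the restriction $\gamma(F)<\gamma^*$ can be relaxed. Let $U(t)=Q(1-1/t)$. Recall that $F$ belongs to the max-domain of attraction with index $\gamma$ if and only if, for some positive function $\alpha$,
$$
\frac{U(tx)-U(t)}{\alpha(t)}\to\int_1^xs^{\gamma-1}\dd s,\qquad t\to\infty,\quad x>0 .
$$
Then for each $\eps>0$ the left-hand side is at most $Cx^{\max\{\gamma,0\}+\eps}$ for $x\ge1$ and large $t$. See de Haan and Ferreira (2006), Th. 1.1.6 and Th. B.2.18.

\begin{theorem}\label{regular}
Th. \ref{main} remains true if, instead of $\gamma(F_1)<\gamma^*$, we assume that $F_1$ belongs to the max-domain of attraction with an index $\gamma<d$.
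\end{theorem}

\begin{proof}
For $u=S_1(y)$ and $t\ge d$ dominated convergence gives, as $y\to b$,
$$
u^{-t}\int_y^bS_1^t=\int_1^\infty\bigl(U(x/u)-U(1/u)\bigr)\,tx^{-t-1}\dd x\sim\frac{\alpha(1/u)}{t-\gamma}.
$$
Hence $I_1$ is finite and $\lambda(y):=M_1/I_1\to\lambda:=(d-\gamma)/(k-\gamma)\in(0,1)$.

We use $\zeta=-\log I_1$ as the variable and denote derivatives in $\zeta$ by dots. We have $\dot J_1/J_1=-1/\lambda(y)$ and $S_1^c=J_1/(\lambda(y)I_1)$. So $\log S_1$ has bounded increments over $\zeta$-intervals of a fixed length. If this length is large enough, $I_1\asymp I_2$ implies that $\int S_1^d\dd y$ and $\int S_2^d\dd y$ over such an interval are comparable. Apply this on both sides of a given point. As $S_2$ is monotone, we get $S_1\asymp S_2$ near $b$.

Thus the ratios $\rho=I_2/I_1$, $P=J_2/J_1$ and $\hat\sigma=M_2/M_1$ stay in a compact subset of $(0,\infty)$. They satisfy
$$
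\dot\rho=\rho-(P/\hat\sigma)^{\mu-1},\qquad \lambda(y)\dot P=P-(P/\hat\sigma)^\mu .
$$
Let $\sigma=1+(\rho-1)/(\theta\lambda)$, $\x=(\sigma-1,P-1)$ and $\x^*(\zeta)=\sup_{\zeta'\ge\zeta}|\x(\zeta')|$. The last bound in \eqref{est}, divided by $I_1$, shows that $\hat\sigma=\sigma+o(\x^*)$. So $(\sigma,P)$ eventually stays in a compact subset of $(0,\infty)^2$ and, up to an error $o(\x^*)$, solves
\begin{equation}\label{auto}
\theta\lambda\dot\sigma=1+\theta\lambda(\sigma-1)-(P/\sigma)^{\mu-1},\qquad \lambda\dot P=P-(P/\sigma)^\mu .
\end{equation}

The only equilibrium of \eqref{auto} is $(1,1)$. The Jacobian $\mathbf D$ at this point has trace $1+\beta/\lambda>0$ and determinant $\frac{\mu-1}\lambda(\frac1{\theta\lambda}-1)>0$, so it is a source. The vector field multiplied by $P^{\beta-1}$ has divergence $(1+\beta/\lambda)P^{\beta-1}>0$. By Dulac's criterion there are no closed orbits. By the Poincar\'e--Bendixson theorem the equilibrium is therefore the only forward orbit contained in a compact subset of $(0,\infty)^2$. Every limit point of our function $(\sigma,P)$ starts such an orbit. Consequently $\x\to0$, and $\dot\x=\mathbf D\x+o(\x^*)$.

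Choose the inner product so that $\<\mathbf D\x,\x\>\ge\eps|\x|^2$ for some $\eps>0$. If $\x$ did not vanish near $b$, there would be arbitrarily large $\zeta$ with $|\x(\zeta)|=\x^*(\zeta)>0$. At such points $|\x|$ would have a positive derivative, which is absurd. Hence $I_1=I_2$ near $b$, and Lem. \ref{comp}(i) ends the proof.
\end{proof}

For instance, in every scheme \eqref{scheme} the uniform, beta, exponential, gamma, normal, lognormal and logistic laws are identified. So are the Pareto and Student laws with finite mean.

\section{Parents which are not identified}\label{neg}

\subsection{Regressions which agree near the upper endpoint}

\begin{theorem}\label{local}
Assume \eqref{scheme} and let $\gamma^*<\gamma<k$. There are parents $F_1,F_2$ with the same support $(a,b)$, $a>-\infty$, and with $C^\infty$ densities satisfying
\begin{equation}\label{dens}
f_\iota\asymp S_\iota^{1+\gamma}\quad\mbox{on }(a,b),\qquad\iota=1,2,
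\end{equation}
such that $h_1=h_2$ near $b$, while $F_1$ and $F_2$ coincide in no neighbourhood of $b$.
\end{theorem}

\begin{proof}
Put $R=(k-\gamma)/c\in(0,R^*)$. Choose $s_0$ with $t_0:=s_0/R>T(s_0)$. Let $\xi=\xi(\tau)$ be smooth, with $\xi'>0$ and $\xi(\tau+t_0)=\xi(\tau)+s_0$, and let almost all of its increase over a period take place in a short interval. Then the monodromy matrix $\mathbf M$ of
\begin{equation}\label{floq}
\x'=(\xi'A+B)\x
\end{equation}
is close to $e^{s_0A}e^{t_0B}$, up to conjugation. By \eqref{det}, $\det(\mathrm{Id}+\mathbf M)<0<\det\mathbf M$. So one multiplier lies in $(-1,0)$ and the other in $(-\infty,-1)$. Let $(\varphi_0,\psi_0)$ be a non-zero decaying solution of \eqref{floq}. Since its multiplier is negative, $\varphi_0$ has zeros. Shifting the origin and normalizing, we may assume that $\varphi_0(0)=0$, $\psi_0(0)=1$ and $\xi(0)=0$.

Parametrize an interval $[y_0,b)$ by $\tau\in[0,\infty)$, with $\mathrm dy/\mathrm d\tau=e^{\mu\tau-\xi}\xi'$. For small $\delta>0$ put
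$$
S_1=u:=\delta e^{-\tau/c},\qquad S_2=ue^{\varphi(\tau)/c},
$$
where $\varphi$ belongs to the space $C_b^1$ of bounded functions on $[0,\infty)$ with bounded continuous derivative. Then $J_1=\delta^ke^{-\xi}$. Let $\mathcal F(\delta,\varphi)$ be $\mathrm dh_2/\mathrm d\tau$, computed from \eqref{hprime} and divided by $\theta\binom rd\delta^de^{\tau-\xi}$.

A monomial $v^t$, $t\ge d$, of $G(v)-\Pi(v,v)$ contributes to $\mathcal F$ a multiple of $u^{t-d}\xi'e^{t\varphi/c}$. A monomial $u^{-l}v^t$ of $\Pi$, where $t\ge k$ and $l\le c$, contributes a multiple of
$$
u^{t-l-d}(1-\varphi')e^{-l\varphi/c}\int_\tau^\infty e^{t\varphi(\sigma)/c-(t-k)(\sigma-\tau)/c}\,e^{\xi(\tau)-\xi(\sigma)}\dd\xi(\sigma).
$$
Hence $\mathcal F$ is a smooth map from $\R\times C_b^1$ to $C_b[0,\infty)$, and
$$
\mathcal F(0,\varphi)=\tfrac{1-\theta}\theta\,\xi'e^{(\mu-1)\varphi}+(1-\varphi')e^{-\varphi}\int_\tau^\infty e^{\mu\varphi(\sigma)}e^{\xi(\tau)-\xi(\sigma)}\dd\xi(\sigma).
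$$
Its derivative at $\varphi=0$ is the operator
$$
\varphi\mapsto\beta\xi'\varphi-\varphi+\psi-\varphi',\qquad \psi(\tau):=\mu\int_\tau^\infty\varphi(\sigma)e^{\xi(\tau)-\xi(\sigma)}\dd\xi(\sigma).
$$
Here $\psi$ is the only bounded solution of $\psi'=\xi'(\psi-\mu\varphi)$. So inverting this operator amounts to finding a bounded solution of \eqref{floq} with a bounded forcing term. No multiplier lies on the unit circle. Therefore the operator is onto, and its kernel is spanned by $\varphi_0$.

We add the equation $\psi(0)=\eps$ and apply the implicit function theorem. It gives a smooth family $\varphi_{\delta,\eps}\in C_b^1$ such that
$$
\mathcal F(\delta,\varphi_{\delta,\eps})=\mathcal F(\delta,0),\qquad\varphi_{\delta,0}=0,\qquad\partial_\eps\varphi_{0,\eps}\big|_{\eps=0}=\varphi_0 .
$$
The first relation means that $h_1'=h_2'$. It can be solved for $\varphi'$, so $\varphi_{\delta,\eps}$ is of class $C^\infty$. For small $\eps\ne0$ this function is non-zero and $|\varphi_{\delta,\eps}'|<1/2$. Since $\mathrm dy/\mathrm d\tau\asymp e^{\gamma\tau/c}$, condition \eqref{dens} holds on $[y_0,b)$.

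Extend $S_1$ and $S_2$ smoothly to a bounded interval $[a,y_0]$, with negative derivatives and with the value $1$ at $a$. As $\Delta\Psi(y_0)\to0$ for $\eps\to0$, this can be done so that $\int_a^{y_0}(G(S_2)-G(S_1))=\Delta\Psi(y_0)$. Then $h_1=h_2$ on $[y_0,b)$. By Lem. \ref{comp}(i) the two parents cannot coincide near $b$.
\end{proof}

\subsection{Regressions which agree on the whole support}
To get $h_1=h_2$ everywhere we have to continue the two tails so that they reach $1$ at the same point and the constant $h_1-h_2$ is zero. We reduce this to a finite problem. Define vectors in $\R^{c+2}$ by
$$
\mathbf P(u)=\bigl(G'(u),\Pi_0'(u),\ldots,\Pi_c'(u)\bigr),\qquad \mathbf R(u)=\bigl(-1,1,u^{-1},\ldots,u^{-c}\bigr).
$$

\begin{lemma}\label{chain}
Assume \eqref{scheme} and \eqref{cond}. There exist $0<u_1<\ldots<u_N<1$ and real $\nu_1,\ldots,\nu_N$ such that the vectors $\m_0=(1,0,\ldots,0)$ and $\m_p=\m_{p-1}+\nu_p\mathbf P(u_p)$ satisfy
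\begin{equation}\label{signs}
\nu_p\<\mathbf R(u_p),\m_{p-1}\>>0,\qquad\nu_p\<\mathbf R(u_p),\m_p\>>0,\qquad p=1,\ldots,N,
\end{equation}
and
\begin{equation}\label{closed}
1+\sum_{p=1}^N\nu_pG'(u_p)=0,\qquad\sum_{p=1}^N\nu_p\,\partial_v\Pi(1,u_p)=0 .
\end{equation}
Moreover, \eqref{closed} is non-singular as a linear system for $(\nu_{N-1},\nu_N)$.
\end{lemma}

The proof is an explicit construction, which we postpone to the Appendix.

\begin{theorem}\label{global}
Assume \eqref{scheme} and \eqref{cond}, and let $\gamma^*<\gamma<k$. There are two different parents with the same support $(a,b)$, $a>-\infty$, and with $C^\infty$ densities satisfying \eqref{dens}, for which $h_1=h_2$ on $(a,b)$.
\end{theorem}

\begin{proof}
We start with the tails built in the proof of Th. \ref{local} and use $u=S_1$ as the variable. Put
$$
q(u)=-\frac{\mathrm dy}{\mathrm du},\qquad W(u)=-\int_0^u\partial_u\Pi(u,v)q(v)\dd v>0,\qquad w=q/W .
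$$
So far these functions are defined on $(0,\delta]$. Extend $w$ to a smooth positive function on $(0,1]$; the extension is chosen below. The relation $q=wW$ is a linear Volterra equation with a non-negative kernel. It extends $q$ to a smooth positive function on $(0,1]$, and so defines $F_1$ with a finite left endpoint $a$.

By \eqref{hprime}, the condition $h_2'=h_1'$ is a smooth system of differential equations for $S_2$ and the integrals $\int_0^u\Pi_l(S_2)q$, $0\le l\le c$. It is regular near its solution $S_2=u$, because $W>0$. Hence for small $\eps$ it extends $S_2$ to $u\in[\delta,1]$, with $\mathrm dS_2/\mathrm du>0$. By \eqref{h} it remains to arrange that
\begin{equation}\label{goal}
\Psi_2-\Psi_1=0\quad\mbox{and}\quad S_2-1=0\qquad\mbox{at }u=1 .
\end{equation}

Let $g(u)$ and $\phi(u)$ be the derivatives of $\Psi_2$ and $S_2$ with respect to $\eps$ at $\eps=0$, and let $\nu=\phi q$. Differentiating the definition of $\Psi_2$ and the identity $h_2'=h_1'$ we get
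$$
g(u)=\int_0^u\partial_v\Pi(u,v)\nu(v)\dd v-W(u)\phi(u),\qquad g'=G'\nu .
$$
So the vector $\m(u)=\bigl(g(u),\int_0^u\Pi_0'\nu,\ldots,\int_0^u\Pi_c'\nu\bigr)$ satisfies
\begin{equation}\label{m}
W\phi=\<\mathbf R,\m\>,\qquad \m'=w\,\<\mathbf R,\m\>\,\mathbf P .
\end{equation}
The expansion into monomials used for $\mathcal F$ shows that
$$
g(\delta)=\theta\binom rd\delta^d\bigl(\psi_0(0)-\varphi_0(0)+O(\delta)\bigr)=\theta\binom rd\delta^d\bigl(1+O(\delta)\bigr).
$$
The other coordinates of $\m(\delta)$ are $O(\int_0^\delta v^kq(v)\dd v)=O(\delta^k)$. After rescaling $\eps$ we therefore have $\m(\delta)=\m_0+O(\delta^c)$.

Take $u_p$ and $\nu_p$ from Lem. \ref{chain}. Let $(\nu_{N-1},\nu_N)$ vary in a closed disc around its original value, so small that \eqref{signs} still holds. By \eqref{signs} the numbers
$$
w_p=\int_0^{\nu_p}\frac{\mathrm dx}{\<\mathbf R(u_p),\m_{p-1}+x\mathbf P(u_p)\>}
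$$
are finite and positive. The flow of $\m'=\<\mathbf R(u_p),\m\>\mathbf P(u_p)$ carries $\m_{p-1}$ to $\m_p$ in time $w_p$.

Now fix a small $\delta<u_1$. On $[\delta,1]$ let $w$ be the sum of narrow smooth bumps of masses $w_p$ at the points $u_p$ and of a fixed positive function with a small integral, which smoothly continues $w$ from $(0,\delta]$. By \eqref{m}, $\m(1)$ is then as close to $\m_N$ as we wish, uniformly on the disc. As $\eps\to0$, the value at $u=1$ of
\begin{equation}\label{map}
\eps^{-1}\bigl(\Psi_2-\Psi_1,\ \Psi_2-\Psi_1+W(S_2-1)\bigr)
\end{equation}
tends uniformly to $(g(1),\,g(1)+\<\mathbf R(1),\m(1)\>)$. Thus for small $\eps\ne0$ the continuous map \eqref{map} is uniformly close to the pair of left-hand sides of \eqref{closed}. That pair is an invertible affine map vanishing at the centre of the disc. By Brouwer's theorem \eqref{map} has a zero, which gives \eqref{goal}.
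\end{proof}

\begin{corollary}
Assume \eqref{scheme} and \eqref{cond}, and let $p>0$. If $1/p<\gamma^*$, then every parent with a finite $p$th absolute moment is identified. If $1/p>\gamma^*$, then two different parents with finite $p$th absolute moments have the same regression.
\end{corollary}

\begin{proof}
Apply Th. \ref{main}, or Th. \ref{global} with $\gamma^*<\gamma<\min\{1/p,k\}$.
\end{proof}

We illustrate the results with three small schemes, each of which satisfies \eqref{cond}:
\begin{itemize}
\item For $\E(X_{2:6}|X_{1:6}^{(3)})$ we have $c=3$, $k=5$, $\beta=2/3$ and $\chi=5/4$. Since $T(5)<2.4$, we get $\gamma^*<-1$. Taking $\gamma=-1$ we obtain two different $C^\infty$ densities on $(0,1)$, bounded away from zero and infinity, with the same regression.

\item For $\E(X_{2:4}|X_{1:4}^{(3)})$ we have $c=1$, $k=3$, $\beta=2/3$ and $\chi=9/8$. With $t=e^{s/3}$, the numerator in \eqref{T} minus $t$ times the denominator equals $t(t^2-4t+1)^2$. Hence $R^*=3$ and $\gamma^*=0$. Every parent with a negative tail index is identified, but no single finite moment is sufficient.

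\item For $\E(X_{2:3}|X_{1:2}^{(2)})$, the regression of the median of $X_1,X_2,X_3$ on $\min\{X_3,X_4\}$, we have $c=1$, $k=2$ and $\beta=\chi=1$. Numerical maximization in \eqref{crit} gives $R^*\approx1.817$. So the critical order of moments is $1/\gamma^*\approx5.47$.
\end{itemize}

\section{Regression of a minimum on a minimum}\label{minmin}
Let $i=1$. Then $d=r$, $k=m$ and \eqref{h} reads
\begin{equation}\label{hmin}
h(y)=y-\int_a^y\bigl(1-S^r(x)\bigr)\dd x+\theta M(y).
\end{equation}
Note that $m\le n$ is equivalent to $\chi\ge1$, and also to $\beta\le1$.

\begin{theorem}\label{minima}
Assume \eqref{scheme} with $i=1$.
\begin{enumerate}
\item[(A)] If $m\le n$, then every parent is identified. For any $m$ and $n$, every parent with $a>-\infty$ is identified.
\item[(B)] If $m>n$, then for each $\gamma\in(\gamma^*,k)$ two different parents with the same support and tail index $\gamma$ have the same regression.
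\end{enumerate}
\end{theorem}

\begin{proof}
(A) Let $h_1=h_2$. By \eqref{hmin}, $\theta\Delta M=D$, where $D(y)=-\int_a^y\Delta S^r$. Put $D^*(y)=\sup_{x\le y}|D(x)|$ and $\hat F=\max\{F_1,F_2\}$. Integrability of $F_\iota$ near $a$ implies $F_\iota J_\iota\to0$, so $M_\iota-J_\iota\to0$ as $y\to a$. Hence $\Delta J(a+)=0$. The function $m/r-\omega_m$ is non-negative, non-decreasing and $O(\hat F)$. Therefore
$$
\Delta J(y)=\int_a^y\omega_m\dd D=\tfrac mrD(y)+O(\hat FD^*).
$$
By the mean value theorem $\Delta S^{-c}=\varkappa D'$, where $\varkappa=\varkappa(y)\ge c/r$. Inserting both formulas into $\Delta M=S_1^{-c}\Delta J+J_2\Delta S^{-c}$ we get, near $a$,
$$
\theta\varkappa J_2D'=(1-\chi)D+O(\hat FD^*).
$$
Here $J_2$ is bounded away from zero. If $\chi\ge1$, then $|D|'\le C\hat FD^*$ almost everywhere, so $D^*(y)\le CD^*(y)\int_a^y\hat F$. If $a>-\infty$, then $D^*(y)\le C(y-a)D^*(y)$ for any $\chi$. In both cases $D=0$ near $a$, so $S_1=S_2$ and $J_1=J_2$ there.

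By \eqref{hmin}, $S^c=\theta J/(h(y)-y+K)$, where $K=\int_a^y(1-S^r)$. Thus for a given $h$ the pair $(J,K)$ solves a locally Lipschitz system of differential equations. Hence $S_1=S_2$ on $(a,b)$.

(B) Let $\tau=\tau(\xi)$ increase from $0$ to $\infty$ on $\R$, with dots denoting derivatives in $\xi$. Put $\dot y=e^{\mu\tau-\xi}$, $S_1=e^{-\tau/c}$ and $S_2=S_1e^{\varphi/c}$. Suppose that $\x=(\varphi,\psi)$ is a bounded solution of
\begin{equation}\label{nl}
\dot\varphi=\tfrac{1-\theta}\theta\,e^{\varphi-\psi}\bigl(e^{(\mu-1)\varphi}-1\bigr)+\bigl(1-e^{\varphi-\psi}\bigr)\dot\tau,\qquad\dot\psi=1-e^{\mu\varphi-\psi}.
\end{equation}
The second equation gives $J_2=e^{\psi}J_1=e^{\psi-\xi}$, and then the first one is equivalent to $h_1'=h_2'$. The linear part of \eqref{nl} is $\dot\x=(A+\dot\tau B)\x$.

First take the periodic $\dot\tau$ obtained by inverting the function $\xi(\tau)$ from the proof of Th. \ref{local}. By the stable manifold theorem \eqref{nl} has a non-zero solution $\x$ which tends to $0$ as $\xi\to\infty$, and whose direction is asymptotic to that of $(\varphi_0,\psi_0)$. As the multiplier is negative, $\x$ winds around the origin infinitely many times.

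Fix $\alpha\in(1,\beta)$ and a small $\eps>0$. Choose a large $\xi_1$ and make it the new origin of $\xi$. For $\xi<0$ replace $\dot\tau$ by $\eps e^{\alpha\xi}$, normalize $\tau(-\infty)=0$, and continue $\x$ backwards by \eqref{nl}. The function $\mathbf z=e^{-\xi}\x$ satisfies
$$
\dot{\mathbf z}=(A-\mathrm{Id}+\eps e^{\alpha\xi}B)\mathbf z+O(e^\xi|\mathbf z|^2),\qquad\xi\le0 ,
$$
and $A-\mathrm{Id}$ has the eigenvalues $0$ and $\beta-1>0$. By variation of constants $\mathbf z=O(|\x(0)|)$ and $\mathbf z\to(0,z_\infty)$ as $\xi\to-\infty$. The limit is continuous in $\x(0)$, and $z_\infty=\ell(\x(0))+O(|\x(0)|^2)$. The linear functional $\ell$ does not depend on $\xi_1$. It is non-zero for $\eps=0$, and so for small $\eps$. Because of the winding, $z_\infty=0$ for some arbitrarily large $\xi_1$. We take such a value.

Since $\alpha<\beta$, the first equation in \eqref{nl} gives $\varphi,\dot\varphi=O(|\x(0)|e^{\alpha\xi})$ for $\xi<0$. So $|\dot\varphi|<\dot\tau/2$ everywhere if $\xi_1$ is large. Moreover $F_\iota(y)=O(|y|^{-\alpha})$ as $y\to-\infty$. Hence $F_1$ and $F_2$ are different parents with tail index $\gamma$. By \eqref{hmin} the constant $h_2-h_1$ equals
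$$
\lim_{\xi\to-\infty}\theta e^{\tau-\xi}\bigl(e^{\psi-\varphi}-1\bigr)=\theta z_\infty=0 .\qedhere
$$
\end{proof}

\begin{remark}
By (A), each of the regressions $\E(X_{1:n}|X_{1:n}^{(r)})$ and $\E(X_{n:n}|X_{n:n}^{(r)})$, $1\le r<n$, identifies every parent. The case $n=2$ is stated in Th. 3.1 of LSW, up to a shift when the support is $\R$. The argument given there compares the values of $h(y)-y$ at equal quantiles of the two parents, which need not be equal points. The proof above avoids this step and also excludes the shift.
\end{remark}

\section{Conclusion}
In the schemes \eqref{scheme} the regression determines every parent with tail index below $\gamma^*$, and every parent from a max-domain of attraction with index below $d$. Above $\gamma^*$ an oscillating density can hide a perturbation of the upper tail from the regression. For recovering $F$ near $b$ from $h$ near $b$, the index $\gamma^*$ is sharp in all these schemes. For identification from the whole regression it is sharp under \eqref{cond}, and for $i=1$ with $m>n$. For $i=1$ with $m\le n$ no condition on the tail is needed.

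We have not decided the boundary case $\gamma(F)=\gamma^*$. Nor do we know whether unidentified parents exist when $i\ge2$ and the second inequality in \eqref{cond} fails. Nested samples, the case $i>r$ and conditioning on a non-extreme os were not considered here.

\section*{\bf Appendix}

\begin{proof}[Proof of Lem. \ref{chain}]
By \eqref{Pil}, $\Pi_l\ne0$ exactly when $k-l\le r$. For these $l$, as $u\to0$,
$$
\frac{\Pi_l'(u)}{\Pi_c'(u)}=a_l+b_lu+O(u^2),\qquad a_l>0,\quad b_l=(k+1)a_l(\rho_c-\rho_l),\quad\rho_l=\frac{r-k+l}{k+1-l}.
$$
The numbers $\rho_l$ increase strictly with $l$, and $\Pi_{c-1}\ne0$ because $i\ge2$. Hence $\bar a=\sum a_l$ and $\bar b=\sum b_l$ are both positive.

Take $x\in(0,1)$ with $\chi(1+x^{c+1})<1+x$. If $\chi\le1$ then any $x$ will do, so we may assume that $x^c<\chi$. Choose $\varrho<1$ slightly larger than $x^c\max\{1,1/\chi\}$. Then $\varrho\chi(x^{-c}+x)<1+x$. Consequently $\varrho\chi<1$ and
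$$
\Lambda:=\frac{\varrho\chi x^{-c}-1}{1-\varrho\chi}\in(0,x).
$$
Let $N$ be large and odd, and put $u_p=\omega\Lambda^Nx^{1-p}$. The parameter $\omega$ ranges over a compact subinterval of $(0,\infty)$, and the estimates below are uniform in $\omega$ and $p$. Note that $\sum_pu_p\to0$ as $N\to\infty$.

Denote by $g_p$ and $e_p$ the first and the last coordinate of $\m_p$. Then
$$
e_p-e_{p-1}=\nu_p\Pi_c'(u_p)=\chi_pu_p^c(g_p-g_{p-1}),\qquad\chi_p:=\frac{\Pi_c'(u_p)}{u_p^cG'(u_p)}=\chi+O(u_p).
$$
We determine $\nu_p$ by requiring that $u_p^cg_p=\varrho e_p$ for $p<N$ and that $g_N=0$. The latter is the first equation in \eqref{closed}. We find
$$
e_1=-\frac{\chi_1u_1^c}{1-\varrho\chi_1},\qquad e_p=-\frac{\varrho\chi_px^{-c}-1}{1-\varrho\chi_p}\,e_{p-1}\quad(1<p<N),\qquad e_N=-(\varrho\chi_Nx^{-c}-1)e_{N-1}.
$$
Thus $e_p\sim(-\Lambda)^{p-1}e_1$ for $p<N$, and $e_N\sim(1-\varrho\chi)\Lambda^{N-1}e_1$. The signs of $e_p$ alternate, so $\nu_p$ has the sign of $e_p$.

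The coordinate of $\m_p$ which corresponds to a non-zero $\Pi_l'$ equals
\begin{equation}\label{coord}
a_le_p+\sum_{t=1}^p\bigl(b_lu_t+O(u_t^2)\bigr)(e_t-e_{t-1}).
\end{equation}
Since $\Lambda<x$, the sum is $O(u_1|e_1|)=O(\Lambda^N|e_1|)$. So \eqref{coord} is $O(|e_p|)$. It follows that
\begin{align*}
u_p^c\<\mathbf R(u_p),\m_{p-1}\>&=\bigl(1-\varrho x^{-c}+o(1)\bigr)e_{p-1},&&p>1,\\
u_p^c\<\mathbf R(u_p),\m_p\>&=\bigl(1-\varrho+o(1)\bigr)e_p,&&p<N.
\end{align*}
Also $\<\mathbf R(u_1),\m_0\>=-1$, $e_1<0$ and $u_N^c\<\mathbf R(u_N),\m_N\>\sim e_N$. As $x^c<\varrho<1$, this proves \eqref{signs} for large $N$.

Summation by parts gives $\sum_{t=1}^Nu_t(e_t-e_{t-1})\sim-u_1e_1(1-x)/(x+\Lambda)$. Adding the expressions \eqref{coord} for $p=N$ we obtain
$$
\sum_{p=1}^N\nu_p\,\partial_v\Pi(1,u_p)=\Lambda^{N-1}e_1\Bigl[\bar a(1-\varrho\chi)-\omega\,\frac{\bar b\Lambda(1-x)}{x+\Lambda}+o(1)\Bigr].
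$$
If the range of $\omega$ was chosen wide enough, the bracket changes sign on it. So the second equation in \eqref{closed} holds for some $\omega$. Finally, $\partial_v\Pi(1,u)/G'(u)\sim\bar a\chi u^c$ as $u\to0$. For large $N$ this ratio takes different values at $u_{N-1}=xu_N$ and $u_N$, which gives the non-singularity.
\end{proof}

\vspace*{0.8cm}
\noindent\textbf{References}

\begin{enumerate}
\item \textsc{Ahsanullah, M., Nevzorov, V.B.}, Generalized spacings of order statistics from extended sample. \emph{J. Statist. Plann. Infer.} \textbf{85} (2000), 75--83.

\item \textsc{Bieniek, M., Maci\k{a}g, K.}, Uniqueness of characterization of absolutely continuous distributions by regressions of generalized order statistics. \emph{Adv. Statist. Anal.} \textbf{102} (2018), 359--380.

\item \textsc{Boscain, U.}, Stability of planar switched systems: the linear single input case. \emph{SIAM J. Control Optim.} \textbf{41} (2002), 89--112.

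\item \textsc{David, H.A., Rogers, M.P.}, Order statistics in overlapping samples, moving order statistics and $U$-statistics. \emph{Biometrika} \textbf{70} (1983), 245--249.

\item \textsc{Dembi\'nska, A., Weso\l owski, J.}, Linearity of regression for non-adjacent order statistics. \emph{Metrika} \textbf{48} (1998), 215--222.

\item \textsc{Do\l egowski, A., Weso\l owski, J.}, Linearity of regression for overlapping order statistics. \emph{Metrika} \textbf{78} (2015), 205--218.

\item \textsc{Ferguson, T.S.}, On characterizing distributions by properties of order statistics. \emph{Sankhy\=a A} \textbf{29} (1967), 265--278.

\item \textsc{de Haan, L., Ferreira, A.}, \emph{Extreme Value Theory: An Introduction}. Springer, New York 2006.

\item \textsc{Holcman, D., Margaliot, M.}, Stability analysis of second-order switched homogeneous systems. \emph{SIAM J. Control Optim.} \textbf{41} (2003), 1609--1625.

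\item \textsc{L\'opez-Bl\'azquez, F., Su, N.-C., Weso\l owski, J.}, Order statistics from overlapping samples: bivariate densities and regression properties. arXiv:1903.08047 (2019).

\item \textsc{Perko, L.}, \emph{Differential Equations and Dynamical Systems}, 3rd ed. Springer, New York 2001.

\item \textsc{Stolarsky, K.B.}, Generalizations of the logarithmic mean. \emph{Math. Mag.} \textbf{48} (1975), 87--92.

\item \textsc{Weso\l owski, J., Gupta, A.K.}, Linearity of convex mean residual life time. \emph{J. Statist. Plann. Infer.} \textbf{99} (2001), 183--191.
\end{enumerate}

\end{document}
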